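# Lossless Personalization through Inaccurate Global Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In kNN-Per (Marfoq et al., 2022), each client personalizes a global model by running nearest neighbors on its last hidden layer. The method rests on the premise that a model which predicts badly can still represent its inputs well. We prove this for softmax models with unconstrained features, and find the width at which it starts to hold. Let $C$ be the number of classes, $p$ the width, and $d$ the dimension of the set of Bayes posteriors. Suppose that the posteriors span more than $p$ affine dimensions. For almost every label-smoothing matrix, the representation at every local minimum of the cross-entropy is an invertible function of a generic $p$-dimensional projection of the posterior. Hence $d+1$ features retain the whole posterior, although exact prediction can require $C-1$. When the posteriors fill a closed manifold, $d$ features never suffice, while $d+1$ give local memorization the rate $n^{-1/(d+2)}$ with $n$ stored samples. We also give an explicit bound for approximate training, valid for every pooled distribution, when the head is regularized towards its random initialization.

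## 1. Introduction

When the clients of a federation have different data distributions, no single model serves all of them well. Marfoq et al. (2022) proposed a simple remedy, kNN-Per. A global model is trained on the pooled data. Each client then stores its own samples under the representation computed by that model, and mixes a $k$-nearest neighbors (kNN) estimate into the prediction. They conclude from their experiments that an inaccurate global model may still supply a good representation.

Their analysis takes this conclusion as a hypothesis. Their Assumption 4 requires each client's conditional distribution to be Lipschitz in the learned representation. It is not clear why training should produce this property, since the global objective rewards only what a linear head can read. The usual argument bounds the information lost by a representation by the excess risk of the model. It says nothing when the model is inaccurate.

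We show that the excess risk can be positive while the information lost is zero. Training makes the representation a linear sketch of the Bayes posterior, up to a change of coordinates. A low-dimensional set can be recovered from almost every sketch, but this sketch is chosen by the optimizer, and it can be an exceptional one. Our main theorem shows that this happens only for a null set of problems.

We make three contributions: 1) we prove that trained representations inherit the almost-sure properties of random projections of the Bayes posterior; 2) we deduce the width threshold $p>d$ for lossless personalization, along with the population form of the Lipschitz assumption, and show that neither the threshold nor genericity can be dropped; 3) we prove a finite-sample bound that needs no assumption on the geometry of the learned representation, and whose exponent improves as $p$ grows.

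Sec. 2 discusses earlier work and Sec. 3 fixes the setting. Sec. 4 contains the sufficiency results and Sec. 5 the generalization bound. All proofs are in Appendix A.

## 2. Related Work

We review personalization, the theory of softmax representations, and generic projections.

### 2.1. Personalization and Memorization

For binary labels and $k=1$, Marfoq et al. (2022) bound the risk of the local kNN by twice the optimal risk plus a term of order $\sqrt p\,n^{-1/(p+1)}$, under their Lipschitz assumption. Collins et al. (2021) and Niu et al. (2024) recover shared linear representations under a correctly specified model. Li and Zhang (2026) personalize a given black-box predictor, and Göring et al. (2026) certify kNN on a given representation with held-out data. We ask instead what the training of a misspecified model preserves.

### 2.2. Softmax Representations

Yang et al. (2018) identified the rank limit of a softmax layer. Khandelwal et al. (2020) found that kNN on hidden states improves language models, and Xu et al. (2023) tested several explanations empirically. Roeder et al. (2021) study identifiability among models with equal predictions. Sevetlidis (2026) studies Bayes sufficiency, and Oko et al. (2025) control the insufficiency of contrastive representations by their excess risk. Zhou and Klindt (2026) show that cross-entropy minimizers need not be linear in a latent variable.

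The closest work is that of Saunshi et al. (2021). They observed the moment-matching identity (6), which is our starting point, and used it for tasks that are linear in the posterior and lie in the span of the head. We recover the entire posterior, including its components outside that span. The unconstrained features model follows Mixon et al. (2022).

### 2.3. Generic Projections

Almost every projection of a $d$-dimensional manifold is injective when $p>2d$ (Whitney, 1936; Sauer et al., 1991). It is injective outside a null set when $p>d$ (Barański et al., 2020). Random projections also preserve nearest neighbors (Indyk and Naor, 2007) and compress labels (Hsu et al., 2009). In these results the projection is independent of the data.

Nikolaou et al. (2025) prove that transformers remain injective on prompts after finitely many gradient steps from a random initialization. That argument does not extend to minimizers, which can lose information (Proposition 4.3). To our knowledge, Theorem 4.1 is the first embedding theorem for the minimizers of a misspecified softmax model.

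## 3. kNN-Per with a Trained Representation

Client $m\in[M]$ has a distribution $\mathcal D_m$ on $\mathcal X\times[C]$, where $\mathcal X$ is any measurable space. The pooled distribution $\bar{\mathcal D}$ is a mixture of the $\mathcal D_m$ with positive weights. Let $\eta_m(x)$ and $\eta(x)$ be the vectors of class probabilities given $x$ under $\mathcal D_m$ and $\bar{\mathcal D}$. We call $\eta$ the *posterior*. Expectations are under $\bar{\mathcal D}$ unless stated otherwise, and $|\cdot|$ is the Euclidean or Frobenius norm.

A *model* of width $p$ has a head $(W,b)\in\mathbb R^{C\times p}\times\mathbb R^C$ and an integrable representation $\phi:\mathcal X\to\mathbb R^p$. Its logits are $f=W\phi+b$ and its prediction is $h=\operatorname{softmax}(f)$. Leaving $\phi$ unconstrained describes an expressive network with a last layer of fixed width.

Let $\mathcal T$ be the set of $C\times C$ matrices with positive entries and unit column sums, with its Lebesgue measure. Smoothing the labels by $T\in\mathcal T$ replaces the target $e_y$ by $Te_y$. The cross-entropy becomes

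$$\mathcal L_T(W,b,\phi)=\mathbb E\big[\Lambda(f(X))-\langle T\eta(X),f(X)\rangle\big],\qquad \Lambda(f)=\log\sum_y e^{f_y}.\tag{1}$$

A model is *exact* if $h=T\eta$ almost surely. A *local minimizer* cannot be improved by a small change of the head together with a uniformly small change of $\phi$. Global minimizers exist (Lemma A.1).

Client $m$ stores $n$ i.i.d. samples $(X_i,Y_i)$ from $\mathcal D_m$. As in the analysis of Marfoq et al. (2022), they are independent of the global model. Let $\mathcal N(x)$ index the $k$ samples whose representations are closest to $\phi(x)$, with ties broken by index. The local estimate is

$$\hat h_m(x)=\frac1k\sum_{i\in\mathcal N(x)}e_{Y_i}.\tag{2}$$

kNN-Per predicts $\lambda_m\hat h_m+(1-\lambda_m)h$. We analyze $\lambda_m=1$ and uniform weights. Distance-based weights bounded by $a/k$ change the bounds by at most a factor $a$.

## 4. Sufficiency of the Global Representation

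A representation is *sufficient* if $\eta(X)$ is almost surely a measurable function of $\phi(X)$. We use three assumptions, all on the data.

**Assumption 1** (Narrow model). $1\le p<\operatorname{rank}\operatorname{Cov}(\eta(X))$.

**Remark 1.** The rank is $C-1$ when all classes occur and their conditional distributions are linearly independent. The remaining widths $p\ge C-1$ are then easy: every local minimizer is exact by Lemma A.1(a), and hence sufficient if $T$ is invertible.

**Assumption 2** (Dimension). $\eta(X)$ lies almost surely in a Borel set $K$ of Hausdorff dimension $d$.

**Assumption 3** (Heterogeneity). For each client there is a measurable $g_m$ such that $\eta_m=g_m\circ\eta$, $\mathcal D_m$-almost surely.

**Remark 2.** Assumption 3 puts no bound on the distance between clients. Under covariate shift, $g_m$ is the identity. Under label shift, it reweights and renormalizes its argument, and it is Lipschitz when the client has every class. If the global model is trained to predict the pair (client, label), the assumption holds for *arbitrary* clients, with $MC$ global classes.

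Let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp\subset\mathbb R^C$. Let $\mathrm{Gr}$ be the manifold of $p$-dimensional subspaces of $\mathbf 1^\perp$, with its uniform measure. Write $P_E$ for the orthogonal projection onto $E\in\mathrm{Gr}$.

**Theorem 4.1.** *Suppose that Assumption 1 holds, and let $\mathcal Z\subset\mathrm{Gr}$ be any null set. For almost every $T\in\mathcal T$:*

*(a) No model of width $p$ is exact, and their excess cross-entropy is bounded away from zero.*

*(b) For every local minimizer of $\mathcal L_T$, the subspace $E=\operatorname{range}(\Pi T^\top W)$ belongs to $\mathrm{Gr}\setminus\mathcal Z$. Moreover, there are $c_1,c_2>0$ such that, for all $x,x'$ outside a null set,*

$$c_1\,|P_E(\eta(x)-\eta(x'))|\le|\phi(x)-\phi(x')|\le c_2\,|P_E(\eta(x)-\eta(x'))|.\tag{3}$$

The theorem has two readings. In the first, the data are fixed and the server draws $T$ from a density supported arbitrarily close to the identity. In the second, training is unmodified and the conclusion holds for almost every problem in the family $\{T\eta\}$. In both, $T$ acts on labels only, so it adds no information about the input.

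**Theorem 4.2.** *Suppose that Assumptions 1–3 hold and $p>d$. For almost every $T$, every local minimizer of $\mathcal L_T$ has the following properties.*

*(a) Its representation is sufficient. For every client, $\mathbb E_{\mathcal D_m}|\hat h_m(X)-\eta_m(X)|\to0$ when $k\to\infty$ and $k/n\to0$.*

*(b) Suppose that $K$ is a compact smooth submanifold, $d\ge1$, and $g_m$ is $L$-Lipschitz. There is a finite function $\gamma$ such that, for $x,x'$ outside a $\mathcal D_m$-null set,*

$$|\eta_m(x)-\eta_m(x')|\le L\,\gamma(x)\,|\phi(x)-\phi(x')|.\tag{4}$$

*If $p>2d$, then $\gamma$ can be taken constant. For every $p>d$ and $k=\lceil n^{2/(d+2)}\rceil$, the error $|\hat h_m(X)-\eta_m(X)|$ is $O(n^{-1/(d+2)})$ in probability.*

*Furthermore, for almost every $T$, if $h_j$ are the predictions of width-$p$ models whose loss tends to $\inf\mathcal L_T$, then $\inf_D\mathbb E|\eta(X)-D(h_j(X))|\to0$. The infimum is over continuous maps $D$.*

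With constant $\gamma$, inequality (4) is the population form of the Lipschitz condition assumed by Marfoq et al. (2022). The exponent $1/(d+2)$ is the optimal one for Lipschitz regression in dimension $d$ (Stone, 1982).

The result also separates memorization from parametric personalization. Take the second reading, and a client under label shift that has every class. Its centered logits differ from the pooled ones by a constant vector. By Theorem 4.1(a), neither a local linear head nor full fine-tuning at width $p$ can represent its conditional distribution. If the posteriors lie on a curve that affinely spans the simplex, these methods need width $C-1$. Memorization needs width 2.

Both conditions of Theorem 4.2 are needed.

**Proposition 4.3.** *(a) Suppose that Assumption 1 holds, $K$ is a compact smooth $d$-manifold without boundary, and $\eta(X)$ has a positive density on $K$. If $p\le d$, then for almost every $T$ no local minimizer is sufficient.*

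*(b) For every $p\ge1$, there is a problem satisfying Assumption 1, with $d=0$, for which no global minimizer of the unsmoothed cross-entropy is sufficient.*

## 5. Generalization Bounds

The constants in Sec. 4 are not explicit. We obtain explicit ones by taking the randomness from the initialization instead of the labels. Let $W_0$ have independent Gaussian entries with mean zero and variance $\sigma^2/p$. For $\tau,\nu>0$, consider

$$\mathcal J(W,b,\phi)=\mathcal L_I(W,b,\phi)+\frac\tau2\,\mathbb E|\phi(X)|^2+\frac\nu2\,|W-W_0|^2 .$$

Training may be any procedure that returns a model with $\mathcal J\le\inf\mathcal J+\varepsilon$, whose rows of $W$ have norm at most $B$. The infimum is over models *of the same width*. Thus $\varepsilon$ contains the sampling and optimization errors, and the approximation error of the network that computes $\phi$. It does not contain the error caused by the narrow head.

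Our benchmark is an oracle that knows $\eta$. Let $R_k$ be the $k$-th smallest of the distances $\|\eta(X)-\eta(X_i)\|_1$, with $X\sim\mathcal D_m$. Set

$$\chi=1+\frac{\log C}{\nu\tau},\qquad \kappa=\frac{8\chi B}{\sigma}\Big(1+\frac{B^2}{\tau}\Big).$$

**Theorem 5.1.** *Let $\bar{\mathcal D}$, $C$ and $p$ be arbitrary, and let $1\le k\le n$. Suppose that Assumption 3 holds with an $L$-Lipschitz $g_m$, that $\mathcal D_m\le\omega\bar{\mathcal D}$, and that $\varepsilon\le\nu\sigma^2n^{-2/p}/(32\chi)$. Then*

$$\mathbb E|\hat h_m(X)-\eta_m(X)|\le\frac1{\sqrt k}+\frac{\sqrt2L}{k}+L\kappa\,n^{1/p}\left(\mathbb ER_k+\frac6B\sqrt{\frac{\omega\tau\varepsilon n}{k}}\right),\tag{5}$$

*where the expectation is over $W_0$, training, the datastore, and $X\sim\mathcal D_m$.*

The excess classification error of $\arg\max\hat h_m$ is at most $\sqrt2$ times this bound. No dimension assumption is used. Once $p\ge\log n$, we have $n^{1/p}\le e$, and the oracle radius is inflated by at most $e\kappa$.

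Suppose further that, for some $d>1$ and all $t\in(0,2]$, the posteriors can be covered by $(A/t)^d$ sets of $\ell_1$-diameter $t$. Then $\mathbb ER_k=O((k/n)^{1/d})$ by Lemma A.6. For $p>d$, a suitable $k$, and small enough $\varepsilon$, the bound is

$$O\big(n^{-(1-d/p)/(d+2)}\big).$$

The same threshold $p>d$ appears. The exponent improves with the width, whereas the exponent $1/(p+1)$ of Marfoq et al. (2022) deteriorates. The proof also covers a head frozen at $W_0$, as in Oh et al. (2022), with $\chi=1$.

## 6. Conclusion

For generic problems, a softmax layer wider than the dimension of the set of posteriors limits what the model predicts, but not what its representation contains. Local memorization recovers the difference, without joint training of the representation and the local models.

Our results concern models close to the optimum over unconstrained features. Sec. 4 addresses large label sets, such as vocabularies or client–label pairs. In the experiments of Marfoq et al. (2022) the width exceeds the number of classes, so Sec. 5 is the relevant part. We have not measured how much of the gain in deployed networks comes from this mechanism. Explicit constants for Theorem 4.1 remain open.

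## References

- Barański, K., Gutman, Y., and Śpiewak, A. A probabilistic Takens theorem. *Nonlinearity*, 2020.
- Biau, G. and Devroye, L. *Lectures on the Nearest Neighbor Method*. Springer, 2015.
- Burer, S. and Monteiro, R. Local minima and convergence in low-rank semidefinite programming. *Math. Program.*, 2005.
- Chaudhuri, K., Monteleoni, C., and Sarwate, A. Differentially private empirical risk minimization. *JMLR*, 2011.
- Collins, L., Hassani, H., Mokhtari, A., and Shakkottai, S. Exploiting shared representations for personalized federated learning. *ICML*, 2021.
- Göring, N., Zhang, S., DeMoss, B., and Louis, A. Escaping parameter space: Tight generalization bounds via representation quality. arXiv:2610.23729, 2026.
- Hsu, D., Kakade, S., Langford, J., and Zhang, T. Multi-label prediction via compressed sensing. *NeurIPS*, 2009.
- Indyk, P. and Naor, A. Nearest-neighbor-preserving embeddings. *ACM Trans. Algorithms*, 2007.
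- Khandelwal, U., Levy, O., Jurafsky, D., Zettlemoyer, L., and Lewis, M. Generalization through memorization: Nearest neighbor language models. *ICLR*, 2020.
- Li, S. and Zhang, L. Personalizing black-box models for nonparametric regression with minimax optimality. arXiv:2601.01432, 2026.
- Marfoq, O., Neglia, G., Kameni, L., and Vidal, R. Personalized federated learning through local memorization. *ICML*, 2022.
- Milnor, J. *Topology from the Differentiable Viewpoint*. 1965.
- Mixon, D., Parshall, H., and Pi, J. Neural collapse with unconstrained features. *Sampl. Theory Signal Process. Data Anal.*, 2022.
- Nikolaou, G., et al. Language models are injective and hence invertible. arXiv preprint, 2025.
- Niu, X., Su, L., Xu, J., and Yang, P. Learning with shared representations: Statistical rates and efficient algorithms. arXiv:2409.04919, 2024.
- Oh, J., Kim, S., and Yun, S.-Y. FedBABU: Towards enhanced representation for federated image classification. *ICLR*, 2022.
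- Oko, K., Lin, L., Cai, Y., and Mei, S. A statistical theory of contrastive pre-training and multimodal generative AI. arXiv preprint, 2025.
- Rockafellar, R. T. and Wets, R. *Variational Analysis*. Springer, 1998.
- Roeder, G., Metz, L., and Kingma, D. On linear identifiability of learned representations. *ICML*, 2021.
- Sauer, T., Yorke, J., and Casdagli, M. Embedology. *J. Stat. Phys.*, 1991.
- Saunshi, N., Malladi, S., and Arora, S. A mathematical exploration of why language models help solve downstream tasks. *ICLR*, 2021.
- Sevetlidis, V. Bayes-sufficient representations in supervised learning. arXiv:2606.04045, 2026.
- Stone, C. Consistent nonparametric regression. *Ann. Statist.*, 1977.
- Stone, C. Optimal global rates of convergence for nonparametric regression. *Ann. Statist.*, 1982.
- Wainwright, M. and Jordan, M. Graphical models, exponential families, and variational inference. *Found. Trends Mach. Learn.*, 2008.
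- Whitney, H. Differentiable manifolds. *Ann. Math.*, 1936.
- Xu, F., Alon, U., and Neubig, G. Why do nearest neighbor language models work? *ICML*, 2023.
- Yang, Z., Dai, Z., Salakhutdinov, R., and Cohen, W. Breaking the softmax bottleneck: A high-rank RNN language model. *ICLR*, 2018.
- Zhou, J. and Klindt, D. Complete or sparse: A tale of two identifiabilities. arXiv:2610.20851, 2026.

## A. Proofs

Call a head *regular* if $[\mathbf 1,W]$ has rank $p+1$. Adding a multiple of $\mathbf 1$ to the logits changes neither the prediction nor the loss. We often use $v^\top\nabla^2\Lambda(f)v=\operatorname{Var}_{y\sim h}(v_y)\le|v|^2/2$. The lemmas are proved in Sec. A.5.

### A.1. Proof of Theorem 4.1

We show that the relevant stationary points, with $T$ allowed to vary, form a manifold of the same dimension as $\mathcal T$, on which $E$ is a free coordinate.

Discard the singular matrices $T$ and the null sets of Lemmas A.2 and A.3. Part (a) follows from Lemma A.2, because the minimum of $\mathcal L_T$ is attained.

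**Step 1: the form of the representation.** By (a) and Lemma A.1, every local minimizer has a regular head and satisfies $\phi=\Psi^{-1}(W^\top T\eta)$. The matrix $T^\top$ is invertible and fixes $\mathbf 1$, so $\Pi T^\top W$ has rank $p$ and $E\in\mathrm{Gr}$.

For probability vectors $q$, the vector $W^\top Tq$ is an invertible affine function of $P_Eq$. These vectors fill a compact convex subset of the domain of $\Psi^{-1}$, on which $\Psi^{-1}$ is Lipschitz. Since $\Psi$ is also Lipschitz, (3) follows.

**Step 2: coordinates.** Cover $\mathrm{Gr}$ by finitely many smooth charts $s\mapsto\operatorname{range}G(s)$. Here $s$ ranges over an open subset of $\mathbb R^{p(C-1-p)}$, and the $p$ columns of $G(s)$ lie in $\mathbf 1^\perp$.

Take a local minimizer. We may apply an invertible affine change to its features, compensate in the head, and add multiples of $\mathbf 1$ to the logits. This preserves $E$, the identities (6) and (7), and the rank of $\operatorname{Cov}(\phi,\eta)$. Use this freedom to arrange $T^\top W=G(s)$ in some chart. Next choose a set $J$ of $p+1$ indices on which the rows of $[\mathbf 1,W]$ are independent, and arrange $b_J=0$.

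Fix the chart and $J$, for which there are finitely many choices. Given an invertible $T\in\mathcal T$, a point $s$, and $b$ with $b_J=0$, put $W=T^{-\top}G(s)$. Let $\phi$ and $h$ be the optimal features and the corresponding prediction from Lemma A.1(b). Define

$$\Xi(T,s,b)=\text{the rows outside }J\text{ of }\ \mathbb E\big[(h-T\eta)\,(1,\phi^\top)\big].$$

This map is smooth, and it vanishes at our local minimizers by (7). It has $(C-1-p)(p+1)$ components, which is exactly the dimension of $(s,b)$.

**Step 3: the derivative $\partial_T\Xi$ is onto at local minimizers.** Let $A=\mathbb E[\eta\,(1,\phi^\top)]$. Suppose that $\mathbb E[\eta\,(c_0+c^\top\phi)]=0$. Summing the coordinates gives $\mathbb E[c_0+c^\top\phi]=0$, and hence $\operatorname{Cov}(\eta,\phi)c=0$. Lemma A.3 gives $c=0$, and then $c_0=0$. Thus $A$ has a left inverse $A^+$.

Let $R\in\mathbb R^{C\times(p+1)}$ satisfy $[\mathbf 1,W]^\top R=0$. By the choice of $J$, its rows outside $J$ can be prescribed arbitrarily. Put $D=RA^+$, so that $\mathbf 1^\top D=0$ and $W^\top D=0$. For small $t$, the matrix $T+tD$ is invertible and lies in $\mathcal T$. Replacing $T$ by it leaves $W$ and $W^\top T\eta$ unchanged, and therefore also $\phi$ and $h$. Hence

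$$\Xi(T+tD,s,b)=\Xi(T,s,b)-tR_{J^c},$$

which proves surjectivity.

**Step 4: null sets.** Let $\Sigma$ be the set of zeros of $\Xi$ at which $\partial_T\Xi$ is onto. By the implicit function theorem, $\Sigma$ is a smooth manifold of dimension $\dim\mathcal T$. Near each of its points, $(s,b)$ and some coordinates of $T$ form a coordinate system. By Fubini's theorem, the points with $\operatorname{range}G(s)\in\mathcal Z$ form a null subset of $\Sigma$.

The projection $\Sigma\to\mathcal T$ is a smooth map between manifolds of equal dimension, so it sends this subset to a null set. Outside the finite union of these images, no local minimizer has $E\in\mathcal Z$. ∎

### A.2. Proof of Theorem 4.2

In each part we identify a null set of bad subspaces and apply Theorem 4.1.

**Part (a).** By inner regularity, we may take $K$ to be a σ-compact subset of the simplex. For each $q\in K$, apply Lemma A.4 to $K-q$. For almost every $E$, no other point of $K$ has the same projection as $q$. The set of pairs $(E,q)$ for which this fails is σ-compact, so Fubini's theorem applies.

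Thus, for almost every $E$, the map $P_E$ is injective on a Borel set that carries $\eta(X)$. Its inverse there is Borel by the Lusin–Souslin theorem. By Theorem 4.1(b), $\phi(X)$ and $\eta(X)$ are almost surely functions of each other. This remains true under $\mathcal D_m\ll\bar{\mathcal D}$.

Stone's theorem states that kNN regression in $\mathbb R^p$ with bounded responses is $L^1$-consistent for every distribution, when $k\to\infty$ and $k/n\to0$ (Stone, 1977; Biau and Devroye, 2015, Ch. 10). Here its limit is $\mathbb E_{\mathcal D_m}[e_Y\mid\eta(X)]$, which equals $\eta_m(X)$ by Assumption 3.

**Part (b).** Fix $q\in K$. The union of $K-q$ and the tangent space at $q$ has dimension $d$. By Lemma A.4, for almost every $E$, the map $P_E$ kills none of its nonzero vectors in $\mathbf 1^\perp$. Every limit of normalized secants from $q$ is a normalized secant or a unit tangent vector. By compactness, $|q-q'|/|P_E(q-q')|$ is bounded over probability vectors $q'\in K\setminus\{q\}$. Fubini's theorem and (3) now give

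$$|\eta(x)-\eta(x')|\le\gamma(x)|\phi(x)-\phi(x')|,$$

and (4) follows. If $p>2d$, use instead the union of $K-K$ and all tangent spaces, which has dimension at most $2d$. The bound is then uniform in $q$.

Given the inputs, the vectors $e_{Y_i}-\eta_m(X_i)$ are independent, centered, and have second moment at most 1. Their average over $\mathcal N(X)$ therefore has expected norm at most $k^{-1/2}$.

By (3), at least $k$ stored representations lie within $c_2R_k$ of $\phi(X)$. By (4), the remaining error is at most $Lc_2\gamma(X)R_k$. A compact smooth $d$-manifold satisfies the covering condition of Lemma A.6, so $R_k=O((k/n)^{1/d})$ in probability. The stated $k$ balances the two terms.

**Approximate minimizers.** Write the models in the normal form of Lemma A.1(c). Every subsequence has a further subsequence along which the heads converge. The limit minimizes $F_T$ over normal forms, so with its optimal features it is a global minimizer. Its prediction $h^*$ determines its features, and hence determines $\eta$ by (a).

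By (8), Pinsker's inequality, and continuity of the optimal features in the head, $h_j\to h^*$ in $L^1$ along this subsequence. Given $\alpha>0$, density of continuous functions in $L^1$ provides a continuous $D$ on the simplex with $\mathbb E|\eta-D(h^*)|\le\alpha$. Then $\limsup\mathbb E|\eta-D(h_j)|\le\alpha$. Since $\alpha$ and the first subsequence were arbitrary, the claim follows. ∎

### A.3. Proof of Proposition 4.3

**Part (a).** By (3), sufficiency would give a linear map $\ell:K\to\mathbb R^d$ that is injective on a set of full volume. If the maximal rank of its differential is below $d$, the constant rank theorem and Fubini's theorem contradict this.

Otherwise $\ell(K)$ has nonempty interior, and it contains a regular value by Sard's theorem. For a smooth map from a closed $d$-manifold to $\mathbb R^d$, the number of preimages has the same parity at all regular values (Milnor, 1965, §4). This parity is even because $\ell$ is not onto. So $\ell$ maps two disjoint open subsets of $K$ diffeomorphically onto the same open set. This again contradicts injectivity on a set of full volume.

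**Part (b).** Let $X=(Z,S)$ be uniform on $[p+2]\times\{\pm1\}$, and let the labels $(y_1,y_2)$ range over the same set. For $\alpha\in[0,1/2]$, define

$$\eta(y_1,y_2\mid z,s)=a_z(y_1)\,\frac{1+\alpha sy_2}{2},\qquad a_z(y_1)=\frac{1+\mathbb 1\{y_1=z\}}{p+3}.$$

For fixed $s$, both the posteriors and their centered logits have affine dimension $p+1$. Thus Assumption 1 holds and no model of width $p$ is exact. The entries of $\eta$ are bounded below, so Lemma A.1 applies with $T=I$, and minimizers have regular heads.

Normalize a minimizer so that $W$ has orthonormal columns in $\mathbf 1^\perp$, $b\in\mathbf 1^\perp$, and $\mathbb E\phi=0$. By (9) and finiteness of the input space, these minimizers lie in a bounded set independent of $\alpha$.

For small $\alpha$, the eigenvalues of $\operatorname{Cov}(\phi)$ are bounded away from zero. Otherwise, a limit would be a minimizer at $\alpha=0$ with singular feature covariance. Its logits could be produced by a non-regular head, so it would be exact by Lemma A.1(a).

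Split $W=W_++W_-$ and $b=b_++b_-$ into parts that are even and odd in $y_2$. Split $\phi=\phi_++\phi_-$ in the same way in $s$. With $v_z(y)=a_z(y_1)y_2/2$, the loss is

$$\mathcal L^{\alpha}=\mathcal L^0-\alpha\,\mathbb E\big[S\,\langle v_Z,W_-\phi_-\rangle\big].$$

The last term vanishes for both competitors $(W,b,\phi_+)$ and $(W_+,b_+,\phi)$. The loss $\mathcal L^0$ is invariant under each sign flip, and $\Lambda$ is strongly convex on bounded subsets of $\mathbf 1^\perp$. So the two competitors reduce $\mathcal L^0$ by at least $c\,\mathbb E|\phi_-|^2$ and $c|W_-|^2$ respectively, with $c>0$ independent of small $\alpha$. The second bound uses the lower bound on $\operatorname{Cov}(\phi)$.

Optimality and $|v_z|\le1$ give

$$c\max\{\mathbb E|\phi_-|^2,\ |W_-|^2\}\le\alpha\,|W_-|\,(\mathbb E|\phi_-|^2)^{1/2}.$$

For small $\alpha>0$ this forces $\phi_-=0$. The representation then ignores $S$, while $\eta$ depends on it. ∎

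### A.4. Proof of Theorem 5.1

Let $(W,b,\phi)$ be the trained model, and let $\phi^\circ$ minimize $\mathcal J(W,b,\cdot)$. The pointwise objective is $\tau$-strongly convex. So $e(x)=|\phi(x)-\phi^\circ(x)|$ satisfies $\mathbb E_{\mathcal D_m}e^2\le2\omega\varepsilon/\tau$.

The first-order condition for $\phi^\circ$ is

$$W^\top\eta(x)=W^\top\operatorname{softmax}(W\phi^\circ(x)+b)+\tau\phi^\circ(x).$$

As a function of $\phi^\circ(x)$, the right side has a symmetric Jacobian between $\tau I$ and $(\tau+B^2)I$. Write $\Delta_i=\eta(X)-\eta(X_i)$ and $u_i=|\phi^\circ(X)-\phi^\circ(X_i)|$. Then

$$\tau u_i\le|W^\top\Delta_i|\le(\tau+B^2)u_i,\qquad |W^\top\Delta_i|\le B\|\Delta_i\|_1.$$

Put $\bar e=(k^{-1}\sum_{i\le n}e(X_i)^2)^{1/2}$. The average of $e(X_i)$ over any $k$ indices is at most $\bar e$. The set $\mathcal N(X)$ minimizes the average of $|\phi(X)-\phi(X_i)|$ over sets of size $k$. Comparing it with the oracle's $k$ neighbors gives

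$$\frac1k\sum_{i\in\mathcal N(X)}u_i\le\frac B\tau R_k+2e(X)+2\bar e.$$

The last two terms have total expectation at most $4\sqrt{2\omega\varepsilon n/(\tau k)}$.

Set $\delta=\sigma n^{-1/p}/(8\chi)$, and call $i$ *collapsed* if $|W^\top\Delta_i|<\delta|\Delta_i|$. The vector $\Delta_i$ is independent of $W_0$ and of training. By Lemma A.5 and the condition on $\varepsilon$, each index is collapsed with probability at most $1/n$. The expected number of collapsed indices is thus at most 1, and each has $|\Delta_i|\le\sqrt2$. Every other index satisfies $|\Delta_i|\le(\tau+B^2)u_i/\delta$. Therefore

$$\mathbb E\,\frac1k\sum_{i\in\mathcal N(X)}|\Delta_i|\le\frac{\sqrt2}k+\kappa\,n^{1/p}\left(\mathbb ER_k+\frac{4\sqrt2}B\sqrt{\frac{\omega\tau\varepsilon n}k}\right).$$

Multiply by $L$ and add the label-noise term $k^{-1/2}$ from Sec. A.2 to obtain (5). ∎

### A.5. Intermediate Lemmas

The first lemma uses only that the entries of $T\eta$ are at least some $t_0>0$. Its rank argument is standard for low-rank factorizations (cf. Burer and Monteiro, 2005).

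**Lemma A.1.** *(a) Every local minimizer satisfies*

$$W^\top h(X)=W^\top T\eta(X)\quad\text{almost surely},\tag{6}$$

$$\mathbb E\big[(h-T\eta)\,(1,\phi^\top)\big]=0.\tag{7}$$

*If its head is not regular, it is exact.*

*(b) For a regular head, let $\Psi(z)=W^\top\operatorname{softmax}(Wz+b)$. The optimal features are $\Psi^{-1}(W^\top T\eta(x))$. They are bounded and depend smoothly on $(T,W,b)$, uniformly in $x$. If $F_T(W,b)$ is their loss and $h^\circ$ their prediction, then for every $\phi$,*

$$\mathcal L_T(W,b,\phi)=F_T(W,b)+\mathbb E\,\mathrm{KL}(h^\circ\,\|\,h).\tag{8}$$

*A local minimizer with a regular head has these features, and its head locally minimizes $F_T$.*

*(c) Every prediction can be written in normal form: $W$ has orthonormal columns in $\mathbf 1^\perp$, and $b\perp\operatorname{range}[\mathbf 1,W]$ (for $p\le C-1$). Such heads are bounded on sublevel sets of the loss, and the minimum of $\mathcal L_T$ is attained.*

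*Proof.* (a) Differentiating along bounded changes of $\phi$ gives (6). Differentiating in $(b,W)$ gives (7). Suppose that $Wc\in\mathbb R\mathbf 1$ for some $c\ne0$. For bounded scalar $g$, the features $\phi+tgc$ give the same prediction, so they also define a local minimizer when $t$ is small. Subtracting the two instances of (7) yields $\mathbb E[(h-T\eta)g]=0$. Hence $h=T\eta$.

(b) The mean map of a minimal exponential family on a finite set is a bijection from $\mathbb R^p$ onto the interior of the convex hull of its statistics (Wainwright and Jordan, 2008, Proposition 3.2 and Theorem 3.3). Here that map is $\Psi$, and its Jacobian is positive definite. The interior contains $W^\top q$ for every positive probability vector $q$. The implicit function theorem and compactness of the simplex give smoothness and boundedness. Identity (8) follows from $W^\top h^\circ=W^\top T\eta$. The last claim follows from (6) and the uniform continuity of the optimal features in the head.

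(c) The centered logits lie in an affine subspace of $\mathbf 1^\perp$ of dimension at most $p$, which gives the normal form. Also

$$\mathcal L_T\ge t_0\,\mathbb E\big[\max_yf_y-\min_yf_y\big]\ge\frac{t_0}{\sqrt C}\,\mathbb E|\Pi f|.\tag{9}$$

In normal form $|\Pi f|\ge|b|$. So the continuous function $F_T$ has compact sublevel sets among normal forms. ∎

**Lemma A.2.** *Under Assumption 1, for almost every $T$, no model of width $p$ is exact.*

*Proof.* Choose affinely independent $q_0,\dots,q_{p+1}$ in the support of $\eta(X)$. If a model is exact, then by continuity the vectors $\Pi(\log Tq_j-\log Tq_0)$, $1\le j\le p+1$, are linearly dependent. Their Gram determinant is analytic on the connected set $\mathcal T$. At $T=(1-t)\mathbf 1\mathbf 1^\top/C+tI$, they equal $tC(q_j-q_0)+O(t^2)$, so they are independent for small $t>0$. The determinant is therefore not identically zero, and its zero set is null. ∎

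The next lemma rules out features that are uncorrelated with every class. Although training is not convex, its negated optimal value is convex in $T$. Such a feature would force this function to be both flat and curved in the same direction.

**Lemma A.3.** *Under Assumption 1, for almost every $T$, every local minimizer with a regular head satisfies $\operatorname{rank}\operatorname{Cov}(\phi,\eta)=p$.*

*Proof.* By Lemma A.1(b), the head minimizes $F_T$ over some closed ball $\mathcal B$ of regular heads with rational center and radius. There are countably many such balls, so fix one. Define

$$V(T)=-\min_{\mathcal B}F_T=\sup_{(W,b)\in\mathcal B,\ \phi}\big(-\mathcal L_T(W,b,\phi)\big).$$

This function is finite, and it is convex because $\mathcal L_T$ is affine in $T$. The tangent space of $\mathcal T$ is $\{D:\mathbf 1^\top D=0\}$. For every minimizer over $\mathcal B$, the matrix $\Gamma=\mathbb E[\Pi f\,\eta^\top]$ is a subgradient, so it equals $\nabla V(T)$ wherever the gradient exists.

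Put $Q=I-\mathbf 1(\mathbb E\eta)^\top$. Then $Q^\top\eta=\eta-\mathbb E\eta$, and

$$\Gamma Q=\Pi W\operatorname{Cov}(\phi,\eta).$$

Since $\Pi W$ is injective, it suffices to show that $\nabla V(T)Q$ has rank $p$ almost everywhere.

We use Alexandrov's theorem in the following form (Rockafellar and Wets, 1998, Theorem 13.51). At almost every $T$, the function $V$ has a second-order expansion with a Hessian $H$, and

$$\nabla V(T')=\nabla V(T)+H(T'-T)+o(|T'-T|)$$

along points $T'$ of differentiability. Let $\mathcal E_r$ be the measurable set of such $T$ at which $\nabla V(T)Q$ has rank $r$. Suppose that $\mathcal E_r$ has positive measure for some $r<p$. Fix a density point $T\in\mathcal E_r$ and a minimizer over $\mathcal B$ at $T$.

Since $r<p$, there is a nonzero $a=\Pi Wc$ with $a^\top\Gamma Q=0$. Since $r<\operatorname{rank}\operatorname{Cov}(\eta)$, there is a $u$ with $\Gamma Qu=0$ such that $\xi=u^\top(\eta-\mathbb E\eta)$ has positive variance. Set $D=a(Qu)^\top$. This is a tangent vector, and $D\eta=\xi a$.

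*The function $V$ is flat along $D$.* If a matrix $N$ of rank $r$ is close to $\Gamma Q$, then $a^\top Nu=O(|N-\Gamma Q|^2)$. Indeed, in bases where $\Gamma Q=\operatorname{diag}(I_r,0)$, the rank condition reads $N_{22}=N_{21}N_{11}^{-1}N_{12}$.

Take $N=\nabla V(T')Q$ with $T'\in\mathcal E_r$. This gives $\langle D,H(T'-T)\rangle=o(|T'-T|)$ along $\mathcal E_r$. A linear functional with this property at a density point is zero. Hence $\langle D,HD\rangle=0$.

*The function $V$ is curved along $D$.* At $T+tD$, keep the head and use the features $\phi+t\xi c$. Up to multiples of $\mathbf 1$, the logits become $f+t\xi a$. By (6), $\langle T\eta-h,a\rangle=0$. The bound on $\nabla^2\Lambda$ then gives

$$\begin{aligned}V(T+tD)&\ge\mathbb E\big[\langle T\eta+t\xi a,\ f+t\xi a\rangle-\Lambda(f+t\xi a)\big]\\&\ge V(T)+t\langle D,\Gamma\rangle+\tfrac34t^2|a|^2\,\mathbb E\xi^2 .\end{aligned}$$

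Hence $\langle D,HD\rangle>0$, a contradiction. ∎

**Lemma A.4** (Adapted from Sauer et al., 1991, and Barański et al., 2020). *If $U\subset\mathbf 1^\perp$ has Hausdorff dimension below $p$, then for almost every $E\in\mathrm{Gr}$, $P_Ev\ne0$ for all $v\in U\setminus\{0\}$.*

*Proof.* Let $G\in\mathbb R^{C\times p}$ be standard Gaussian. The range $E$ of $\Pi G$ is uniform, and for $v\in\mathbf 1^\perp$ we have $P_Ev=0$ exactly when $G^\top v=0$. Fix an integer $j$. Cover $U\cap\{|v|\ge1/j\}$ by balls with centers $v_i$ in this set and radii $r_i$, where $\sum_ir_i^p$ is arbitrarily small.

If $|G|\le j$ and $G^\top$ kills a point of the $i$-th ball, then $|G^\top v_i|\le jr_i$. This has probability at most $(j^2r_i)^p$. Sum over $i$, let the sum tend to zero, and take the union over $j$. ∎

The next lemma treats the initialization as a random linear term in the objective. For convex problems, this device underlies objective perturbation (Chaudhuri et al., 2011). Here the objective is not convex, and the bound covers all approximate minimizers at once.

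**Lemma A.5.** *Fix a unit vector $v\in\mathbb R^C$ and $\delta>0$. The probability over $W_0$ that some model with $\mathcal J\le\inf\mathcal J+\varepsilon$ has $|W^\top v|\le\delta$ is at most*

$$\left(\frac{4\chi\delta+\sqrt{8\chi\varepsilon/\nu}}{\sigma}\right)^p .$$

*Proof.* Define

$$F(W)=\frac\nu2|W|^2+\inf_{b,\phi}\Big(\mathcal L_I(W,b,\phi)+\frac\tau2\mathbb E|\phi|^2\Big).$$

Comparison with $b=0$, $\phi=0$ lets us restrict the infimum to $\mathbb E|\phi|^2\le2\log C/\tau$. For such features, the second derivative of $\mathcal L_I$ in a direction $D$ of $W$ is at most $|D|^2\log C/\tau$. With $\beta=\nu\chi$, it follows that

$$F(W+D)+F(W-D)\le2F(W)+\beta|D|^2 .$$

Write $F_G(W)=F(W)-\langle G,W\rangle$ and $\mu(G)=\inf F_G$. The matrix $W$ of an $\varepsilon$-minimizer of $\mathcal J$ is an $\varepsilon$-minimizer of $F_G$ for $G=\nu W_0$. Since $F_G(W-D)\ge\mu(G)$, it satisfies

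$$F_G(W+D)\le\mu(G)+2\varepsilon+\beta|D|^2 .$$

Condition on $(I-vv^\top)W_0$. The vector $a=W_0^\top v$ remains centered Gaussian with covariance $\sigma^2I/p$. Suppose that two values $a,a'$ both lead to the event in the statement. The corresponding matrices are $G$ and $G+H$, with $H=\nu v(a'-a)^\top$. For the matrix $W$ that witnesses the event at $a$, we have $|\langle H,W\rangle|\le\delta|H|$. Taking $D=H/(2\beta)$ gives

$$\mu(G+H)\le F_G(W+D)-\langle H,W+D\rangle\le\mu(G)+2\varepsilon+\delta|H|-\frac{|H|^2}{4\beta}.$$

Exchange $a$ and $a'$ and add the two inequalities. This gives $|H|^2\le4\beta\delta|H|+8\beta\varepsilon$, and hence

$$|a-a'|\le\rho:=4\chi\delta+\sqrt{8\chi\varepsilon/\nu}.$$

By the isodiametric inequality, a set of diameter $\rho$ in $\mathbb R^p$ has volume at most $(2\pi e/p)^{p/2}(\rho/2)^p$. The density of $a$ is at most $(p/(2\pi\sigma^2))^{p/2}$. The product is at most $(\rho/\sigma)^p$. ∎

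**Lemma A.6.** *If the posteriors can be covered by $(A/t)^d$ sets of $\ell_1$-diameter $t$ for all $t\in(0,2]$, then $\mathbb P(R_k>t)\le(A/t)^d\,k/n$. For $d>1$, it follows that $\mathbb ER_k\le\frac d{d-1}A(k/n)^{1/d}$.*

*Proof.* Turn the cover into a partition. If $R_k>t$, the cell of the query contains fewer than $k$ stored samples. A cell of mass $w$ contributes at most

$$w\,\mathbb P(\mathrm{Bin}(n,w)<k)=\sum_{i<k}\frac{i+1}{n+1}\,\mathbb P(\mathrm{Bin}(n+1,w)=i+1)\le\frac kn .$$

Sum over the cells, and integrate the minimum of the resulting bound and 1. ∎
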